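# Maximum Likelihood from Block-Iterative EMML by Feedback, in Any Block Order

Claude

*Autonomous unpublished manuscript*

***Abstract*— The block-iterative form of the EMML algorithm (BI-EMML) owes its speed to long steps, and on inconsistent data these steps generally keep it from converging. Byrne proposed restarting it with new data read from its limit cycle. That scheme presupposes limit cycles, and it can stop at an image that does not maximize the likelihood. We feed back a weight for each equation instead. The step stays at half the rescaled block step, and no limit cycle is assumed. For every order of the $N$ blocks, the fed-back data converge to the maximum-likelihood (ML) projections and the likelihood of the mean image of a run converges to its maximum, provided the run lengths tend to infinity. Apart from a term inversely proportional to the run length, each restart removes at least a fraction $N^{-2}$ of a duality gap, up to constant and logarithmic factors. The exponent is sharp. If the blocks are shuffled before each pass, the expected fraction is inverse polylogarithmic. Suppose, in addition, that the blocks are balanced, that a bound $R$ on the ratios of the data to the ML projections is used as a cap, and that one final run draws its blocks independently. Then an expected log-likelihood error of $\epsilon$ per count is reached in $1+R/(N\epsilon)$ passes, up to constant and logarithmic factors, against $1/\epsilon$ in the standard bound for EMML.**

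***Index Terms*—Feedback, maximum likelihood, ordered subsets, tomography.**

## I. Introduction and Background

In emission tomography one seeks a nonnegative image that maximizes a Poisson likelihood. The "expectation maximization" maximum likelihood (EMML) algorithm [2] finds one, but each of its steps uses all the data. With $J$ pixels and a uniform start, its log-likelihood error per count is at most $(\log J)/k$ after $k$ passes [3]. The ordered subset method [4] and the rescaled BI-EMML [5], [6] split the data into $N$ blocks and take a full-sized step with each block. On noisy data they do not, in general, approach an ML image.

Byrne [1] asked whether the limit cycle (LC) seen in this case holds enough information to recover a proper solution. His feedback method replaces the data by projections of the LC vectors and restarts the iteration. For BI-EMML he conjectured that the successive data converge to a consistent vector and that the LC's shrink to one image. He proved the first assertion for matrices of full row rank and the second for invertible ones, assuming in both cases that the LC's exist. He also observed that feedback can preserve the acceleration only if few restarts are needed.

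Other remedies have been developed. Relaxed methods [7], [8] let the step tend to zero. Incremental EM methods [9], [10] keep one image-sized statistic per block and refresh one at each step. Stochastic primal-dual methods [11] draw the blocks independently. So does stochastic dual averaging [12], which needs about $J^2/\epsilon^2$ operations for error $\epsilon$ per count.

The closest relatives of our method are the variance-reduced gradient methods [13]. Their convergence theory for tomography in [14] uses a modified likelihood and a constant preconditioner, and the theory in [15] needs extra regularity of the reference function. The successful practical version in [16] samples without replacement, and [17] reports that no convergence result is known for it. The without-replacement analysis of smooth problems in [18] divides the block step by a factor of order $N$.

Our goal is to show that a suitable feedback makes BI-EMML maximize the likelihood, with steps that do not vanish, whatever the order of the blocks. We also bound the number of restarts, both for arbitrary orders and for shuffled ones.

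## II. Overview

The ML problem has a classical dual [19]: maximize $\sum_i y_i\log r_i$ over weights $r$ with $P^Tr\le1$. Here $y$ is the data vector and $P$ the system matrix. We run BI-EMML on a system reweighted by $r$ and record new weights as the blocks are visited.

Two facts drive the analysis. No pixel can grow without bound, and this forces the recorded weights to satisfy the dual constraint in the long run. The total intensity cannot become negative, and this forces them to raise the dual objective by a fixed fraction of the residuals met along the way. Neither fact depends on the order of the blocks or on the existence of an LC.

Section III gives the algorithm, after an example in which the feedback of [1] misses the ML image. We modify that scheme and do not settle the conjecture for its unmodified form. Section IV treats arbitrary orders and Section V shuffled ones. The proofs are in the Appendices.

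Several ingredients come from earlier work. The boundedness argument refines Lemma 2 and Appendix C of [1]. The reweighting acts as a control variate, as in [13]. Inequalities related to Lemma 1 occur for the Soft-Bayes rule [20]. Comparison of an iterate with an earlier one is a device of [21], and comparison of used with unused blocks follows [22].

## III. The Feedback Algorithm

Let $P$ be a nonnegative $I$ by $J$ matrix with unit column sums and no zero row, and let $y>0$. We write $Px_i$ for $(Px)_i$ and $x_+$ for $\sum_jx_j$. Products, quotients and inequalities of vectors are entrywise. With $\mathrm{KL}(a,b)=\sum_i[a_i\log(a_i/b_i)+b_i-a_i]$, an ML image $x^*$ is a nonnegative minimizer of

$$f(x)=\mathrm{KL}(y,Px)=\sum_iy_i\log\frac{y_i}{Px_i}+x_+-y_+. \tag{1}$$

Zero counts are handled by deleting their rows, since the proofs need only the last form of (1) and column sums at most one.

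The vector $r^*=y/Px^*$ is the same for all ML images, and the optimality conditions give

$$P^Tr^*\le1,\qquad x^*_+=y_+,\qquad f^*:=f(x^*)=\sum_iy_i\log r_i^*. \tag{2}$$

Partition the rows into blocks $S_1,\dots,S_N$, with $N\ge2$, and let $\sum^n$ denote summation over $i$ in $S_n$. Put $m_0=\max_{n,j}\sum^nP_{i,j}$. Then $m_0\ge1/N$, with equality for balanced blocks. With one rescaling factor for all blocks, the BI-EMML step is

$$z'_j=z_j\Big[1-\eta{\sum}^nP_{i,j}+\eta{\sum}^nP_{i,j}\frac{y_i}{Pz_i}\Big],\qquad 0<\eta\le1/m_0. \tag{3}$$

The feedback of [1] replaces $y_i$ by $Pz_i$, where $z$ is the LC vector to which the block containing $i$ is applied.

*Example 1:* Let $P$ have rows $(1/2,1)$ and $(1/2,0)$, each a block, and take $y=(1,2)$ and $\eta=1$. The ML image is $(3,0)$. From the third pass on, each pass begins with $z_1\ge5/2$, so $z_2\to0$. In the limit the two steps are $z_1\mapsto z_1/2+1$ and $z_1\mapsto z_1/2+2$, and the LC consists of $(10/3,0)$ and $(8/3,0)$. The new data $(5/3,4/3)$ are consistent. The feedback therefore ends at their solution $(8/3,1/3)$, which is not the ML image.

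We now define the modified scheme. Fix a cap $R$ with $\max_ir_i^*\le R\le\infty$. The choice $R=\infty$ is always allowed; a finite cap is needed only in Theorem 3. Call $r$ *admissible* if $0<r\le R$ and $P^Tr\le1$. For such $r$ put

$$s=1-P^Tr,\qquad \sigma_{n,j}={\sum}^nP_{i,j}r_i+\frac{s_j}{N},\qquad m=\max_{n,j}\sigma_{n,j},\qquad \eta=\frac1{2m}. \tag{4}$$

Since $\sum_n\sigma_{n,j}=1$, we have $1/2\le\eta\le N/2$.

A *pass* uses every block once, in some order. A *run of length* $\tau$ starts from the uniform image $x^0$, with $x_j^0=y_+/J$, and makes $L=\lceil\tau/\eta\rceil$ passes. The step with block $n$ is

$$z'_j=z_j\Big[1-\eta\sigma_{n,j}+\eta{\sum}^nP_{i,j}c_i\Big],\qquad c_i=\min\Big\{\frac{y_i}{Pz_i},R\Big\}. \tag{5}$$

The bracket is at least $1/2$, so all iterates are positive. At this step we record the harmonic means

$$r'_i=\frac{2r_ic_i}{r_i+c_i},\qquad i\in S_n. \tag{6}$$

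Let $\bar r_i$ be the mean of the $L$ values recorded for row $i$. The feedback is

$$r^+=\bar r/\nu,\qquad \nu=\max\{1,\ \max_j(P^T\bar r)_j\}, \tag{7}$$

and $r^+$ is again admissible.

Starting from $r^0=1$, runs of lengths $\tau_0,\tau_1,\dots$ produce $r^{k+1}=(r^k)^+$. We call $y^k=y/r^k$ the fed-back data. We write $\bar z^k$ for the mean of the $NL$ images to which steps are applied in run $k$. The feedback costs one backprojection, and the storage needed beyond $P$ is $O(I+J)$.

For $R=\infty$ the first run is (3) with $\eta=1/(2m_0)$, and (6) reads $y_i/r_i'=(y_i^k+Pz_i)/2$. The data thus move halfway toward the values used in [1]. The essential change is in (5), which is BI-EMML for the equations $y_i^k=Px_i$ *weighted by* $r_i^k$, with the equation $0=\langle s,x\rangle/N$ added to each block.

## IV. Arbitrary Block Order

We measure the error of an admissible $r$ by the gap $G(r)=\sum_iy_i\log(r_i^*/r_i)$. By (1) and (2),

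$$f(x)-f^*+G(r)=\mathrm{KL}(y,rPx)+\langle s,x\rangle \tag{8}$$

for all $x\ge0$. Taking $x=x^*$ and writing $a=r/r^*$ gives

$$G(r)=\sum_iy_i(a_i-1-\log a_i)+\langle s,x^*\rangle. \tag{9}$$

So $G\ge0$, and $G(r^k)\to0$ implies $y^k\to Px^*$. The initial gap is $G(r^0)=f^*$, the inconsistency of the data. The right side of (8) is a computable upper bound for $f(x)-f^*$.

For given $r$ we measure residuals by

$$\varphi_i(\mu)=\sup_{0<\rho\le R}\Big[y_i\Big(1-\frac{r_i}{\rho}\Big)-(\rho-r_i)\mu\Big],\qquad h_n(x)={\sum}^n\varphi_i(Px_i)+\frac{\langle s,x\rangle}{N}, \tag{10}$$

and $h=\sum_nh_n$. These functions are convex and nonnegative. We have $\varphi_i(\mu)\le(\sqrt{y_i}-\sqrt{r_i\mu})^2$, with equality if $R=\infty$.

If a pass uses blocks $n_1,\dots,n_N$ and has iterates $z^0,\dots,z^N$, the residual it meets is

$$V=\sum_{t=0}^{N-1}h_{n_{t+1}}(z^t).$$

Let $\bar V$ be the mean of $V$ over the passes of a run. Finally, fix a number $A$ and define $\Lambda$ and $\ell$ by

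$$A\ge\max\Big\{\max_ir_i^*,\ \frac{3(N+1)y_+}{\min_iy_i}\Big\},\qquad \Lambda=2+\log A,\qquad \ell=\log(2JN).$$

The first two lemmas are proven in Appendix A.

*Lemma 1:* For every step (5), every $j$ and every $x\ge0$,

- a) $\log(z'_j/z_j)\ge2\eta\big[\sum^nP_{i,j}(r_i'-r_i)-s_j/N\big]$;
- b) $\sum^ny_i\log(r_i'/r_i)\ge h_n(z)/12+(z'_+-z_+)/(2\eta)$;
- c) $\mathrm{KL}(x,z')-\mathrm{KL}(x,z)\le2\eta h_n(x)$;
- d) if $R=\infty$, then $\mathrm{KL}(x,z')-\mathrm{KL}(x,z)\le\eta[6h_n(x)-h_n(z)/2]$.

*Lemma 2:* For every run of length $\tau$,

$$G(r^+)\le G(r)-\bar V/12+y_+\ell/\tau.$$

If $\tau\ge\ell$ and $r^*\le Ar$, then $r^*\le Ar^+$.

It remains to show that a pass cannot meet only small residuals while the gap is large. This is done in Appendix B, in two parts.

*Lemma 3:* If $r^*\le Ar$, then $h(x)\ge G(r)/(2\Lambda)$ for all $x\ge0$.

*Lemma 4:* Every iterate $z^u$ of a pass satisfies $h(z^u)\le(N+1)^2V$.

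*Theorem 1:* Let $\tau_k\ge\ell$ for all $k$, and let the order of the blocks be chosen arbitrarily in each pass. Then

$$G(r^{k+1})\le\Big(1-\frac1{24\Lambda(N+1)^2}\Big)G(r^k)+\frac{y_+\ell}{\tau_k}. \tag{11}$$

If $\tau_k\to\infty$, then $y^k\to Px^*$. If also $R=\infty$, then $f(\bar z^k)\to f^*$, the sequence $\{\bar z^k\}$ is bounded, and each of its cluster points is an ML image. In that case $\bar z^k\to x^*$ whenever the ML image is unique.

The theorem needs no assumption on the rank of $P$, the size of the noise, or the support of $x^*$. For inconsistent data the ML image is unique for almost all $P$ [23].

In the idealized setting of [1], where each run reaches its LC, we obtain the conjectured behavior for the modified scheme and can identify the limit.

*Corollary:* Let $R=\infty$ and fix the order. Suppose that each run, continued indefinitely, converges to an LC. Set $y_i^{k+1}=(y_i^k+Pz_i)/2$ and $r^{k+1}=y/y^{k+1}$, where $z$ is the LC vector to which the block containing $i$ is applied. Then (11) holds without its last term, $y^k\to Px^*$, and the values of $f$ on the $k$th LC converge to $f^*$.

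The exponent of $N$ in (11) cannot be lowered.

*Example 2:* Let $J=1$ and $I=N\ge3$, with $P_{i,1}=1/N$, $R=\infty$, and single-row blocks in their natural order. Let $y_n=1+\alpha\cos\omega n$, where $\omega=2\pi/N$ and $0<\alpha<1$. In the first run the projection $u_n$ after block $n$ satisfies $u_n=(u_{n-1}+y_n)/2$. On the LC, therefore,

$$u_n=1+\alpha\,\mathrm{Re}(\lambda e^{\mathrm i\omega n}),\qquad \lambda=1/(2-e^{-\mathrm i\omega}).$$

As $\tau_0\to\infty$ the new weights tend to $y/u$, so the gap $\mathrm{KL}(y,1)$ is reduced by $\mathrm{KL}(y,u)$. As $\alpha\to0$ the relative reduction tends to $|1-\lambda|^2\le4\pi^2/N^2$.

## V. Shuffled Blocks

The bound (11) is too weak to give any acceleration. The loss in Lemma 4 arises because the displacements within a pass may add coherently. Shuffling prevents this.

Call a pass *shuffled* if its order is uniformly random and independent of the past. In the next two lemmas the weights and the first iterate $z^0$ of the pass are fixed, and $\mathbb E$ refers to the order. Let

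$$H^2(x,z)=\sum_j(\sqrt{x_j}-\sqrt{z_j})^2.$$

The proofs for this section are in Appendix C.

*Lemma 5:* In a shuffled pass, $m\,\mathbb EH^2(z^t,z^0)\le3(\log_2N)\,\mathbb EV$ for $0\le t<N$.

*Lemma 6:* For a shuffled pass there is a nonrandom image $x$ with $h(x)\le300\,\ell\,(\log_2N)\,\mathbb EV$.

*Theorem 2:* Let $\tau_k\ge\ell$ for all $k$, let every pass be shuffled, and put $\kappa=7200\,\Lambda\,\ell\log_2N$. Then, in addition to the conclusions of Theorem 1,

$$\mathbb E\,G(r^{k+1})\le\Big(1-\frac1\kappa\Big)\mathbb E\,G(r^k)+\frac{y_+\ell}{\tau_k}. \tag{12}$$

To count passes we must bound the rescaling factor $m$, and this is the purpose of the cap. We must also produce an image. The image of Lemma 6 is an expectation and cannot be computed, so we use one last run with independently drawn blocks.

*Theorem 3:* Let $\max_ir_i^*\le R<\infty$ and $0<\epsilon\le1$. Put

$$\tau=\kappa\ell/\epsilon,\qquad K=\lceil\kappa\log(\Lambda/\epsilon)\rceil.$$

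Make $K$ runs of length $\tau$ with shuffled passes. Then, with the weights $r^K$ and without the cap, take $N\lceil\tau/\eta\rceil$ steps (5) from $x^0$, drawing the blocks independently and uniformly. Let $\bar z$ be the mean of the images to which these last steps are applied, and let $\hat x=\bar z+\epsilon x^0$. Then

$$\mathbb Ef(\hat x)-f^*\le26\,[\Lambda+\log(J/\epsilon)]\,\epsilon\,y_+. \tag{13}$$

Counting each feedback as one pass, the total work is at most

$$(K+1)\,[\,2+2(R+1)m_0\kappa\ell/\epsilon\,]\ \text{ passes}. \tag{14}$$

We may take $A=\max\{R,\,3(N+1)y_+/\min_iy_i\}$, so all parameters can be computed from $R$. The number of restarts is polynomial in the logarithms of $J$, $N$, $R$, $y_+/\min_iy_i$ and $1/\epsilon$. Up to such factors, error $\epsilon$ per count costs $1+Rm_0/\epsilon$ passes. For balanced blocks this improves the $1/\epsilon$ term of the EMML bound by the factor $N/R$.

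## VI. Conclusions

Feeding back weights turns restarted BI-EMML into an ascent method for the dual of the ML problem, up to an error inversely proportional to the run length. With growing runs and no cap, it maximizes the likelihood in the limit for every block order, without vanishing steps and without limit cycles. The order affects only the speed. A restart may remove as little as a fraction of order $N^{-2}$ of the gap in a fixed order, while under shuffling it removes an inverse polylogarithmic fraction in expectation.

The constants in Section V are large and have not been optimized, so the results do not establish a gain at the values of $N$ used in practice. We have not treated roughness penalties or a single random order kept for all passes. We also do not know whether the final run in Theorem 3 can use shuffled passes.

## Appendix A

We use the following standard inequalities (see [24]). For $t>0$,

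$$(1-\sqrt t)^2\le t-1-\log t\le[2+\max\{0,\log(1/t)\}](1-\sqrt t)^2. \tag{A1}$$

To check them, put $t=b^2$. The first is $\log b\le b-1$. For $b\ge1$ the second holds because $b^2-4b+3+2\log b$ is nondecreasing and vanishes at $1$. For $b<1$ it is equivalent to $2b(2-b)\log(1/b)\le(1-b)(3-b)$. This follows from $2b\log(1/b)\le1-b^2$ and $(1+b)(2-b)\le3-b$. In particular, $H^2(x,z)\le\mathrm{KL}(x,z)$.

*Proof of Lemma 1:* a) The ratio $z_j'/z_j$ is a convex combination of the numbers $1$, $1/2$ and $(r_i+c_i)/(2r_i)$, $i\in S_n$. The respective coefficients are $1-2\eta\sigma_{n,j}$, $2\eta s_j/N$ and $2\eta P_{i,j}r_i$. The function $1-1/t$ is concave and at most $\log t$, so

$$\log\frac{z_j'}{z_j}\ge-\frac{2\eta s_j}N+2\eta{\sum}^nP_{i,j}\,r_i\frac{c_i-r_i}{c_i+r_i}.$$

By (6), $r_i(c_i-r_i)/(c_i+r_i)=r_i'-r_i$.

b) Summing (5) over $j$ gives

$$z'_+-z_+=\eta\Big[{\sum}^n(c_i-r_i)Pz_i-\langle s,z\rangle/N\Big]. \tag{A2}$$

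It is therefore enough to show that

$$y_i\log(r_i'/r_i)-\tfrac12(c_i-r_i)Pz_i\ge\varphi_i(Pz_i)/12. \tag{A3}$$

Suppose first that $c_i=y_i/Pz_i$. Put $u=r_iPz_i/y_i$ and $q=(1+u)/2=r_i/r_i'$. The left side of (A3) equals $y_i(q-1-\log q)$, which is at least $y_i(1-\sqrt q)^2$. Since $1+\sqrt q\le(1+1/\sqrt2)(1+\sqrt u)$,

$$|1-\sqrt q|=\frac{|1-u|}{2(1+\sqrt q)}\ge\frac{|1-\sqrt u|}{2+\sqrt2}.$$

As $(2+\sqrt2)^2<12$, this gives (A3).

Now let $Pz_i$ fall below $y_i/R$ by an amount $\delta$. Then $c_i$ and $r_i'$ keep the values they have at $Pz_i=y_i/R$, and the left side of (A3) rises by $(R-r_i)\delta/2$. By (10), $\varphi_i$ rises by at most $(R-r_i)\delta$. So (A3) persists.

c) We have

$$(c_i-r_i)Pz_i\le(c_i-r_i)y_i/c_i=2y_i(1-r_i/r_i').$$

Indeed, either $Pz_i=y_i/c_i$, or else $c_i=R\ge r_i$ and $Pz_i<y_i/c_i$. Also,

$$\mathrm{KL}(x,z')-\mathrm{KL}(x,z)=z_+'-z_+-\sum_jx_j\log(z_j'/z_j).$$

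By a) and (A2), this is at most

$$2\eta{\sum}^n\Big[y_i\Big(1-\frac{r_i}{r_i'}\Big)-(r_i'-r_i)Px_i\Big]+\frac\eta N\big[2\langle s,x\rangle-\langle s,z\rangle\big]. \tag{A4}$$

Since $r_i'\le R$, the $i$th bracket is at most $\varphi_i(Px_i)$, and c) follows.

d) With $u$ and $q$ as above and $v=r_iPx_i/y_i$, the $i$th bracket in (A4) equals

$$y_i\big[(1-\sqrt v)^2-(q-\sqrt v)^2/q\big].$$

We have $(q-\sqrt v)^2\ge\frac12(q-1)^2-(1-\sqrt v)^2$ and $q\ge1/2$. Moreover,

$$\frac{(q-1)^2}{q}=\frac{(u-1)^2}{2(1+u)}\ge\frac12(1-\sqrt u)^2.$$

So the bracket is at most $3\varphi_i(Px_i)-\varphi_i(Pz_i)/4$, and (A4) gives d). ∎

*Proof of Lemma 2:* We first bound the iterates. A step multiplies $z_j$ by $1-\eta\sigma_{n,j}$ and adds a nonnegative vector whose sum is at most $\eta\sum^ny_i$. Since $\prod_n(1-\eta\sigma_{n,j})\le e^{-\eta}$, the iterates of a pass satisfy

$$z_+^N\le e^{-\eta}z_+^0+\eta y_+,\qquad z_+^t\le z_+^0+\eta y_+.$$

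Now $x^0_+=y_+$ and $(1+\eta)e^{-\eta}\le1$. By induction, every pass ends with $z_+\le(1+\eta)y_+\le Ny_+$, and every iterate has

$$z_+\le(1+2\eta)y_+\le(N+1)y_+. \tag{A5}$$

Sum Lemma 1a) over the run. The left side telescopes to at most $\log(JN)$, and the right side is $2\eta L[(P^T\bar r)_j-1]$. Since $\eta L\ge\tau$,

$$\nu\le1+\frac{\log(JN)}{2\tau}. \tag{A6}$$

Next sum Lemma 1b) over the run and divide by $L$. Concavity of the logarithm gives

$$\sum_iy_i\log(\bar r_i/r_i)\ge\frac{\bar V}{12}-\frac{y_+}{2\tau}.$$

Division by $\nu$ costs $y_+\log\nu$. The first assertion follows from (A6) and $1+\log(JN)\le2\ell$.

For the second, (2) gives $r_i^*Pz_i\le\langle P^Tr^*,z\rangle\le z_+$. Hence, by (A5),

$$r_i^*/c_i\le\max\{z_+/y_i,\,1\}\le A/3.$$

Thus $r_i^*/r_i'=\frac12(r_i^*/r_i+r_i^*/c_i)\le2A/3$ for every recorded value, and so $r^*\le(2A/3)\bar r$. When $\tau\ge\ell$, (A6) gives $\nu\le3/2$, so $r^*\le Ar^+$. ∎

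## Appendix B

*Proof of Lemma 3:* In (10) take $\rho=(r+r^*)/2$. This satisfies $\rho\le R$ and $P^T\rho\le1$. With $a=r/r^*$,

$$h(x)\ge\sum_iy_i\frac{1-a_i}{1+a_i}+\langle1-P^T\rho,x\rangle\ge\frac12\sum_iy_i(1-a_i)+\frac12\sum_iy_i\frac{(1-a_i)^2}{1+a_i}.$$

By (2), $\sum_iy_i(1-a_i)=\langle s,x^*\rangle$. By (A1) and $a_i\ge1/A$,

$$\frac{(1-a_i)^2}{1+a_i}\ge(1-\sqrt{a_i})^2\ge\frac{a_i-1-\log a_i}{\Lambda}.$$

Comparison with (9) completes the proof. ∎

*Proof of Lemma 4:* We claim that

$$\big|\sqrt{\varphi_i(\mu)}-\sqrt{\varphi_i(\mu')}\big|\le\big|\sqrt{r_i\mu}-\sqrt{r_i\mu'}\big|. \tag{B1}$$

Put $t=\sqrt{r_i\mu}$ and $b=r_i/R\in[0,1]$. For $t\ge b\sqrt{y_i}$ we have $\varphi_i=(\sqrt{y_i}-t)^2$. For smaller $t$ the supremum in (10) is attained at $\rho=R$, and

$$\varphi_i=(1-b)(y_i-t^2/b)\ge(1-b)^2y_i.$$

In this range $|d\varphi_i/dt|\le2(1-b)\sqrt{y_i}\le2\sqrt{\varphi_i}$. The two formulas agree at $t=b\sqrt{y_i}$, so (B1) holds.

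The triangle inequality for a weighted Euclidean norm gives

$$(\sqrt{Px_i}-\sqrt{Pz_i})^2\le\sum_jP_{i,j}(\sqrt{x_j}-\sqrt{z_j})^2,$$

and likewise with $s_j/N$ in place of $P_{i,j}$. Together with (B1) this yields

$$\big|\sqrt{h_n(x)}-\sqrt{h_n(z)}\big|\le\Big[\sum_j\sigma_{n,j}(\sqrt{x_j}-\sqrt{z_j})^2\Big]^{1/2}\le\sqrt m\,H(x,z). \tag{B2}$$

Put $e_t=h_{n_{t+1}}(z^t)$. Lemma 1c) with $x=z^t$ gives $mH^2(z^t,z^{t+1})\le e_t$. So any two iterates of the pass satisfy

$$\sqrt m\,H(z^t,z^u)\le\sum_l\sqrt{e_l}\le\sqrt{NV}.$$

By (B2), $\sqrt{h_{n_{t+1}}(z^u)}\le\sqrt{e_t}+\sqrt{NV}$. Taking the Euclidean norm over $t$ gives $\sqrt{h(z^u)}\le(N+1)\sqrt V$. ∎

*Proof of Theorem 1:* Since $r^*\le Ar^0$, Lemma 2 gives $r^*\le Ar^k$ for all $k$. By Lemmas 3 and 4, every pass of run $k$ has $V\ge G(r^k)/[2\Lambda(N+1)^2]$. Lemma 2 now gives (11). If $\tau_k\to\infty$, then $G(r^k)\to0$, and $y^k\to Px^*$ by (9).

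Let $R=\infty$. By (A1) and (9), $h(x^*)\le G(r^k)$. Also $\mathrm{KL}(x^*,x^0)\le y_+\log J\le y_+\ell$. Summing Lemma 1d) over run $k$ with $x=x^*$ gives

$$\bar V\le12\,G(r^k)+2y_+\ell/\tau_k. \tag{B3}$$

By Lemma 4 and convexity, $h(\bar z^k)\le(N+1)^2\bar V$, which tends to zero. Hence $r^kP\bar z^k\to y$ and $\langle1-P^Tr^k,\bar z^k\rangle\to0$, and (8) gives $f(\bar z^k)\to f^*$. The remaining assertions follow from (A5) and the lower semicontinuity of $f$. ∎

*Proof of the Corollary:* Fix $r^k$ and let the run length tend to infinity. Then $\bar r\to r^{k+1}$ and, by (A6), $\nu\to1$. Both $V$ and $\bar V$ tend to the value of $V$ on the LC. Admissibility, the bound $r^*\le Ar^+$, (11), (B3) and Lemma 4 all pass to the limit. In particular, every vector $z$ of the LC has $h(z)\le12(N+1)^2G(r^k)$. The proof ends as above. ∎

## Appendix C

*Proof of Lemma 5:* Put $\bar e_u=\mathbb Eh_{n_{u+1}}(z^u)$, so that $\sum_u\bar e_u=\mathbb EV$. For $u<t$, summing Lemma 1c) with $x=z^u$ gives

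$$mH^2(z^u,z^t)\le\sum_{l=u+1}^th_{n_l}(z^u). \tag{C1}$$

Given $n_1,\dots,n_u$, each later $n_l$ is uniform on the unused blocks. Therefore

$$m\,\mathbb EH^2(z^u,z^t)\le(t-u)\bar e_u. \tag{C2}$$

Let $D_p=\{2^p-1,\dots,2^{p+1}-2\}$, a set of $2^p$ indices. Let $1\le t<N$ lie in $D_M$, so that $M\le\log_2N$. For $p<M$ choose $u_p\in D_p$ minimizing $\bar e_u$, and put $u_M=t$. Then $u_0=0$ and $0<u_{p+1}-u_p<3\cdot2^p$. By (C2),

$$m\,\mathbb EH^2(z^{u_p},z^{u_{p+1}})\le3\sum_{u\in D_p}\bar e_u.$$

Since $H^2(z^0,z^t)\le M\sum_{p<M}H^2(z^{u_p},z^{u_{p+1}})$, the lemma follows. ∎

*Proof of Lemma 6:* Put $\Gamma=\ell\log_2N$, and note that $\Gamma>4/3$. Let $T=\lceil N/2\rceil$. Write $\mathbb A$ for expectation followed by the mean over $t=0,\dots,T-1$. Define

$$x=\mathbb A\,z^t,\qquad \mu_i=\mathbb A\big[N\,\mathbf 1\{i\in S_{n_{t+1}}\}\,Pz_i^t\big].$$

Since $\mathbb A[N\mathbf 1\{i\in S_{n_{t+1}}\}]=1$, Jensen's inequality gives

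$$\sum_i\varphi_i(\mu_i)+\langle s,x\rangle\le N\,\mathbb A\,h_{n_{t+1}}(z^t)\le2\,\mathbb EV. \tag{C3}$$

We shall show that $\mu$ is close to $Px$.

First we bound the distance from the iterates to $x$. By (C1), for every order,

$$mH^2(z^t,z^0)\le h(z^0)=N\bar e_0\le N\,\mathbb EV.$$

Since $H^2(\cdot,z^0)$ is convex, $mH^2(x,z^0)$ obeys both this bound and that of Lemma 5. Thus, for $t<T$,

$$m\,\mathbb EH^2(z^t,x)\le12(\log_2N)\,\mathbb EV,\qquad mH^2(z^t,x)\le4N\,\mathbb EV. \tag{C4}$$

Fix a nonrandom $d\in\mathbb R^I$. Put $v_{n,j}=\sum^nP_{i,j}d_i$ and $Q_j=\sum_nv_{n,j}^2$. The Cauchy–Schwarz inequality gives

$$Q_j\le m\sum_iP_{i,j}d_i^2/r_i. \tag{C5}$$

Let $U_t$ be the set of the $N-t$ blocks unused after $t$ steps, and put

$$Y_{t,j}=\sum_nv_{n,j}\Big(\mathbf 1\{n\in U_t\}-\frac{N-t}N\Big).$$

Given the first $t$ blocks, $n_{t+1}$ is uniform on $U_t$. Also $\mathbb EY_t=0$. Hence

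$$\langle d,\mu-Px\rangle=\mathbb A\Big[\frac N{N-t}\langle Y_t,z^t-x\rangle\Big], \tag{C6}$$

and here $N/(N-t)\le2$.

The indicators of a uniformly random subset of fixed size are negatively associated [25]. Consequently, for nonnegative functions of distinct indicators, all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations. For real $\lambda$, split $\lambda Y_{t,j}$ according to the sign of $\lambda v_{n,j}$. Apply the Cauchy–Schwarz inequality to the two parts, then the product bound, and then Hoeffding's bound $\mathbb Ee^{b(\xi-\mathbb E\xi)}\le e^{b^2/8}$ for each indicator $\xi$. The result is

$$\mathbb E\,e^{\lambda Y_{t,j}}\le e^{\lambda^2Q_j/4}.$$

Let $\Omega_t=\max_jY_{t,j}^2/Q_j$, with $0/0=0$. It follows that $\Pr(\Omega_t>b)\le2Je^{-b}$, and so

$$\mathbb E\max\{\Omega_t-\ell,0\}\le2Je^{-\ell}=1/N.$$

Combining this with (C4), we get

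$$m\,\mathbb E[\Omega_tH^2(z^t,x)]\le(12\Gamma+4)\,\mathbb EV\le15\Gamma\,\mathbb EV. \tag{C7}$$

Factoring $z_j^t-x_j$ as a difference of squares gives

$$\langle Y_t,z^t-x\rangle^2\le2\,\Omega_tH^2(z^t,x)\,\langle Q,z^t+x\rangle.$$

Insert this in (C6) and apply the Cauchy–Schwarz inequality to $\mathbb A$. Using $\mathbb Az^t=x$, (C5) and (C7), we obtain

$$\langle d,\mu-Px\rangle^2\le16\,\langle Q,x\rangle\,\mathbb A[\Omega_tH^2(z^t,x)]\le240\,\Gamma\,\mathbb EV\sum_iPx_i\,d_i^2/r_i.$$

The choice $d=r(\mu-Px)/Px$ is nonrandom, and it gives

$$\sum_ir_i(\sqrt{\mu_i}-\sqrt{Px_i})^2\le\sum_ir_i\frac{(\mu_i-Px_i)^2}{Px_i}\le240\,\Gamma\,\mathbb EV.$$

By (B1), (C3) and the triangle inequality,

$$h(x)\le(\sqrt2+\sqrt{240\Gamma})^2\,\mathbb EV\le300\,\Gamma\,\mathbb EV.\qquad ∎$$

*Proof of Theorem 2:* As before, $r^*\le Ar^k$ for all $k$ and all orders. By Lemmas 3 and 6, each pass of run $k$ has conditional expectation of $V$, given the past, at least $G(r^k)/(600\,\Lambda\,\ell\log_2N)$. Taking expectations in Lemma 2 gives (12). ∎

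*Proof of Theorem 3:* By (2), $G(r^0)=f^*\le\Lambda y_+$. Iterating (12),

$$\mathbb E\,G(r^K)\le e^{-K/\kappa}\Lambda y_++\kappa y_+\ell/\tau\le2\epsilon y_+.$$

For the last run define $h$ with the weights $r^K$ and $R=\infty$. Given the past, $h_n(z)$ and $h_n(x^*)$ have expectations $h(z)/N$ and $h(x^*)/N$. Sum Lemma 1d) with $x=x^*$, take expectations, and use convexity. As in (B3), we get

$$\mathbb E\,h(\bar z)\le12\,\mathbb E\,G(r^K)+2y_+\ell/\tau\le25\epsilon y_+.$$

Since $h(x)=x_++y_+-2\sum_i\sqrt{y_ir_i^KPx_i}$, we have $h(\hat x)\le h(\bar z)+\epsilon y_+$. Since $\hat x\ge\epsilon x^*/J$ and $r^K\ge r^*/A$, we have $r_i^KP\hat x_i/y_i\ge\epsilon/(JA)$. By (8) and (A1),

$$f(\hat x)-f^*\le[\Lambda+\log(J/\epsilon)]\,h(\hat x),$$

which proves (13).

Finally, $r^k\le R$ gives $m\le Rm_0+1/N\le(R+1)m_0$ in each of the $K+1$ runs. Each run therefore costs at most $1+2(R+1)m_0\tau$ passes, and adding the feedback steps gives (14). ∎
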